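# Generic Failure of Strong Convergence, on One Convex Problem, for All Nonnegative Inertial Methods with Bounded Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit convex function on the Sobolev space $H^2(\mathbb R)$ with a Lipschitz gradient and a unique minimizer. From a dense $G_\delta$ set of starting points, every inertial method with nonnegative coefficients and bounded look-ahead stays at a positive distance from that minimizer. The coefficients may be unbounded, may involve the whole history, and may be chosen with full knowledge of the problem. Only the steps to auxiliary trial points, which make up the look-ahead, are restricted in size. The result covers the alternated inertial subgradient extragradient method with bounded step sizes, and the heavy-ball and Nesterov methods with arbitrary nonnegative parameters. We also locate the exact threshold, on a scale of ways to measure look-ahead, at which strong convergence becomes possible.

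*Key words and phrases.* equilibrium problem; fixed point problem; inertial method; extragradient method; strong convergence; counterexample.

## 1. Introduction

This paper asks whether inertia can replace anchoring as a source of strong convergence. Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, let $\mathcal L:\mathcal H\times\mathcal H\to\mathbb R$ be a bifunction, and let $\mathcal T:\mathcal H\to\mathcal H$. The common equilibrium and fixed point problem is to find

$$x^*\in\mathcal D\quad\text{with}\quad \mathcal Tx^*=x^*\quad\text{and}\quad \mathcal L(x^*,y)\ge0\ \text{ for all }y\in\mathcal D. \tag{1.1}$$

In 2017, Hieu [2] obtained a strongly convergent method for (1.1) by following each subgradient extragradient iterate $z_n$ with the anchoring step of Halpern [4]:

$$z_n\ \longmapsto\ \xi_nu_0+(1-\xi_n)z_n,\qquad \xi_n\to0,\quad \sum_n\xi_n=\infty. \tag{1.2}$$

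In 2022, Tan et al. [3] added inertia, again with an anchoring term, this time of viscosity type.

In 2026, Amir et al. [1] studied an iteration with inertia and no such term:

$$\begin{cases}p_n=u_n+\theta_n(u_n-u_{n-1}),\\ v_n=\arg\min_{y\in\mathcal D}\{\delta_n\mathcal L(p_n,y)+\frac12\|y-p_n\|^2\},\\ z_n=\arg\min_{y\in\mathcal H_n}\{\delta_n\mathcal L(v_n,y)+\frac12\|y-p_n\|^2\},\\ u_{n+1}=(1-\tau_n)z_n+\tau_n\mathcal Tz_n.\end{cases} \tag{1.3}$$

Here $\mathcal H_n=\{z:\langle p_n-\delta_n\mathcal U_n-v_n,z-v_n\rangle\le0\}$ with $\mathcal U_n\in\partial_2\mathcal L(p_n,v_n)$. The step sizes $\delta_n$ are self-adaptive and nonincreasing. The inertia is alternated as in [5], meaning that $\theta_n=0$ for even $n$. The method is presented in [1] as being of Halpern type, but only weak convergence is asserted. Could better parameters, longer memory or a cleverer adaptive rule give convergence in norm?

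Failure of strong convergence is known for several individual methods. The classical examples are those of Genel and Lindenstrauss [6] for averaged iterations, Baillon [7] for the gradient flow, Güler [8] for the proximal point algorithm, and Hundal [9] for alternating projections. In 2026, Bauschke and Tung [10] treated Cesàro means of firmly nonexpansive iterates, Bùi et al. [11] treated the Douglas–Rachford algorithm for two sets, and [12] treated FISTA and Nesterov's method. To our knowledge, each of these results concerns a given method with prescribed or restricted parameters. They leave open whether parameters fitted to the problem could restore strong convergence.

We show that they cannot. Put $\psi(y)=\min\{\max\{y,0\},1\}$ and $\Psi(y)=\int_0^y\psi$, and define

$$f_0(x)=\int_{\mathbb R}\exp(-t-e^t)\,\Psi\big(-e^tx'(t)\big)\,dt,\qquad x\in H^2(\mathbb R). \tag{1.4}$$

The contributions are as follows.

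(a) We consider all methods that move by nonnegative combinations of past residuals and whose trial points have bounded look-ahead (Algorithm 3.1). On the single function $f_0$, from any point of an explicit dense $G_\delta$ set, every such method stays at a positive distance from the unique solution (Theorem 3.1). One such starting point is $1/(1+t^2)$.

(b) We measure look-ahead by charging $\phi(\rho)$ per unit of weight placed on a residual of norm $\rho$, where $\phi$ is a gauge (Definition 2.1). If $\phi(\rho)/\rho\to\infty$ as $\rho\downarrow0$, then one function, depending on $\phi$, defeats every finite look-ahead from those starting points. Otherwise, an arbitrarily small look-ahead gives strong convergence for every nonexpansive mapping that has a fixed point (Theorem 3.2).

(c) We apply (a) to (1.3) with arbitrary nonnegative $\theta_n,\tau_n$ and bounded $\delta_n$, to momentum methods with nonnegative parameters, to damped second-order dynamics, and to bounded iterations of projection methods for two sets (Corollaries 3.1–3.3).

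The idea of driving iterates along a curve of unit vectors that tends weakly to zero comes from [6,7,9]. The use of a translation-invariant kernel to produce such a curve is found in [10]. The new ingredient is a pair of one-sided inequalities preserved by all nonnegative combinations of residuals. They let us control every trajectory at once without computing any of them.

Section 2 collects the tools, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

Let $\mathcal X=H^2(\mathbb R)$, with the equivalent inner product

$$\langle x,y\rangle=\frac1{12}\int_{\mathbb R}(x''y''+5x'y'+4xy)\,dt. \tag{2.1}$$

Its elements are $C^1$ functions that vanish at $\pm\infty$. Put $\kappa(t)=2e^{-|t|}-e^{-2|t|}$. Then $\kappa\in C^2$, and both $|\kappa'(t)|$ and $|\kappa''(t)|$ are at most $2e^{-|t|}$.

**Definition 2.1.** *A gauge is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ such that $\phi(1)=1$ and $\phi(\rho)/\rho$ is nonincreasing on $(0,\infty)$.*

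The constant $1$ and the powers $\rho^\beta$ with $0<\beta\le1$ are gauges.

**Lemma 2.1.** *For $x\in\mathcal X$ and $s,t\in\mathbb R$, we have $x(t)=\langle x,\kappa(\cdot-t)\rangle$ and*

$$|x(t)|\le\|x\|,\qquad |x'(t)|\le\sqrt2\,\|x\|,\qquad |x'(t)-x'(s)|\le\sqrt{12|t-s|}\,\|x\|. \tag{2.2}$$

*Proof.* The Fourier transform of $\kappa$ is $12/(\xi^4+5\xi^2+4)$, the reciprocal of the multiplier in (2.1). Hence $\kappa(\cdot-t)$ represents $x\mapsto x(t)$, and $-\kappa'(\cdot-t)$ represents $x\mapsto x'(t)$. Their squared norms are $\kappa(0)=1$ and $-\kappa''(0)=2$. The last inequality follows from Cauchy–Schwarz and $\int(x'')^2\le12\|x\|^2$. □

**Lemma 2.2** (Baillon–Haddad; see [13]). *If $f:\mathcal H\to\mathbb R$ is convex and has a $1$-Lipschitz gradient, then $I-\nabla f$ is firmly nonexpansive.*

**Lemma 2.3.** *Let $\mathcal T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point $x^*$. Given $x\in\mathcal H$, define for $i\ge0$*

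$$q_i=x+\frac1{i+1}\sum_{k<i}(k+1)r_k,\qquad r_i=\mathcal Tq_i-q_i. \tag{2.3}$$

*Then $\{q_i\}$ converges strongly to a fixed point of $\mathcal T$, and*

$$\langle r_i,x^*-x\rangle\ge\frac{i+1}2\|r_i\|^2. \tag{2.4}$$

*Proof.* Formula (2.3) is Halpern's iteration $q_{i+1}=\frac1{i+2}x+\frac{i+1}{i+2}\mathcal Tq_i$, whose strong convergence is Wittmann's theorem [14].

Inequality (2.4) belongs to the known analysis of this iteration [15,16], and we recall the argument. Put $E_i=(i+1)\big(\langle r_i,q_i-x\rangle-\frac i2\|r_i\|^2\big)$. The identities

$$q_{i+1}-q_i=r_i-\frac{q_{i+1}-x}{i+1}=\frac{(i+1)r_i-(q_i-x)}{i+2}$$

give

$$E_{i+1}-E_i=\tfrac12(i+1)(i+2)\big(\|q_{i+1}-q_i\|^2-\|\mathcal Tq_{i+1}-\mathcal Tq_i\|^2\big)\ge0.$$

As $E_0=0$, we get $\langle r_i,q_i-x\rangle\ge\frac i2\|r_i\|^2$. Also, $\|\mathcal Tq_i-x^*\|\le\|q_i-x^*\|$ gives $\langle r_i,x^*-q_i\rangle\ge\frac12\|r_i\|^2$. Adding the two inequalities yields (2.4). □

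## 3. Main Results

We first describe the class of methods. For a mapping $\mathcal T$, write $r(q)=\mathcal Tq-q$ for the residual at $q$.

**Algorithm 3.1** (general inertial scheme).

***Initialization:*** *Choose $u$ and set $x_0=u$.*

***STEP 1:*** *Given the base point $x_n$, choose real numbers $c_{nk}$ and a trial point $q_n$ such that*

$$q_n=x_n+\sum_{k\le n}c_{nk}r_k,\qquad r_k=r(q_k). \tag{3.1}$$

***STEP 2:*** *Choose numbers $\lambda_{nk}\ge0$ and set*

$$x_{n+1}=x_n+\sum_{k\le n}\lambda_{nk}r_k. \tag{3.2}$$

The *look-ahead* of a run, with respect to a gauge $\phi$, is

$$L_\phi=\sup_n\sum_{k\le n}|c_{nk}|\,\phi(\|r_k\|). \tag{3.3}$$

Any sequences satisfying (3.1) and (3.2) are admitted, however the coefficients were found. A nonzero $c_{nn}$ describes an implicit step. The $\lambda_{nk}$ do not appear in (3.3), so their size is unrestricted.

**Assumption 3.1.** *The gauge $\phi$ and the weight $w:(0,\infty)\to(0,\infty)$ satisfy:*

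(c1) *$\phi(\rho)/\rho\to\infty$ as $\rho\downarrow0$.*

(c2) *$e^\sigma w(\sigma)$ is nonincreasing and at most $1$.*

(c3) *$w(\phi(\rho)/\rho)\le\rho$ for $0<\rho\le1$.*

Every gauge satisfying (c1) admits such a weight, namely

$$w(\sigma)=e^{-\sigma}\inf\big(\{1\}\cup\{\rho\in(0,1]:\phi(\rho)/\rho\le\sigma\}\big).$$

The infimum is positive by (c1). Under Assumption 3.1, we define on $\mathcal X$

$$f(x)=\int_{\mathbb R}e^{-t}w(e^t)\,\Psi\big(-e^tx'(t)\big)\,dt,\qquad \mathcal T=I-\nabla f. \tag{3.4}$$

**Remark 3.1.** The function $f_0$ in (1.4) corresponds to $w(\sigma)=e^{-\sigma}$. This weight satisfies Assumption 3.1 with the gauge $\phi_0$ given by $\phi_0(0)=0$, $\phi_0(\rho)=\rho(1+\ln(1/\rho))$ on $(0,1]$, and $\phi_0=1$ on $[1,\infty)$. We have $\phi_0\le1$ and $\phi_0(\rho)\le\rho^\beta/(1-\beta)$ for $0<\beta<1$. Thus the one function $f_0$ serves for the constant gauge and for all powers $\beta<1$.

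For $q\in\mathcal X$ and $\sigma>0$, put

$$\mu_q(\sigma)=w(\sigma)\,\psi\big(-\sigma q'(\ln\sigma)\big),$$

so that $0\le\mu_q\le w$. Denote its mass and mean by

$$a(q)=\int_0^\infty\mu_q(\sigma)\,d\sigma\le1,\qquad m(q)=\frac1{a(q)}\int_0^\infty\sigma\mu_q(\sigma)\,d\sigma,$$

with $m(q)=1$ when $a(q)=0$. By (c2), for every $T>0$,

$$\int_T^\infty(\sigma-T)w(\sigma)\,d\sigma\le w(T)\int_T^\infty(\sigma-T)e^{T-\sigma}\,d\sigma=w(T). \tag{3.5}$$

**Lemma 3.1.** *The function $f$ is convex, its gradient is $1$-Lipschitz, and its only minimizer is $0$. The mapping $\mathcal T$ is firmly nonexpansive, its only fixed point is $0$, and*

$$r(q)(t)=\int_{\mathbb R}\mu_q(e^s)\,\kappa'(s-t)\,ds. \tag{3.6}$$

*Proof.* The function $y\mapsto e^{-t}w(e^t)\Psi(-e^ty)$ is convex and vanishes at $0$ together with its derivative. That derivative is Lipschitz with constant $e^tw(e^t)\le1/e$. Since $\int(x')^2\le\frac{12}5\|x\|^2$, the function $f$ is finite, convex and Fréchet differentiable. Its gradient is Lipschitz with constant at most $12/(5e)<1$, and

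$$\langle r(q),y\rangle=-\langle\nabla f(q),y\rangle=\int_{\mathbb R}\mu_q(e^s)y'(s)\,ds.$$

Taking $y=\kappa(\cdot-t)$ gives (3.6).

We have $f\ge0$, with $f(x)=0$ exactly when $x$ is nondecreasing. The only nondecreasing element of $\mathcal X$ is $0$. The claims about $\mathcal T$ now follow from Lemma 2.2. □

The next lemma contains the two inequalities that survive nonnegative combinations.

**Lemma 3.2.** *For every $q\in\mathcal X$, we have $r(q)=Y_q+R_q$, where*

$$Y_q(t)=2a(q)\big(e^{-t}-m(q)e^{-2t}\big),\qquad R_q\ge0,\qquad R_q'\le0. \tag{3.7}$$

*Moreover, for all $t\in\mathbb R$,*

$$|r(q)(t)|\le2a(q)e^{-t},\qquad |r(q)'(t)|\le2a(q)e^{-t}. \tag{3.8}$$

*Proof.* Direct calculation gives $\kappa'(\xi)=2e^\xi-2e^{2\xi}+E(\xi)$, where

$$E(\xi)=0\quad(\xi\le0),\qquad E(\xi)=4(\cosh2\xi-\cosh\xi)\quad(\xi\ge0).$$

Insert this in (3.6). After the substitution $\sigma=e^s$, the two exponentials produce $Y_q$. The remainder is

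$$R_q(t)=\int_{\mathbb R}\mu_q(e^s)E(s-t)\,ds.$$

All these integrals converge because $\mu_q(\sigma)\le e^{-\sigma}$. Since $E$ is nonnegative and nondecreasing, $R_q$ is nonnegative and nonincreasing. It is $C^1$ because $r(q)$ and $Y_q$ are.

Finally, (3.8) follows from (3.6), since $|\kappa'(s-t)|$ and $|\kappa''(s-t)|$ are at most $2e^{s-t}$. □

Thus $r(q)$ is nonnegative to the right of $\ln m(q)$. We next show that $m(q)$ cannot lie beyond a stretch on which $q$ decreases appreciably.

**Lemma 3.3.** *If $2<T\le m(q)$, then there is $t^*$ such that $T-2\le e^{t^*}\le T$ and $q'(t^*)>-e^{-t^*}$.*

*Proof.* Otherwise $\mu_q=w\ge w(T)$ on $[T-2,T]$. Using (3.5), we obtain

$$a(q)\big(T-m(q)\big)=\int_0^\infty(T-\sigma)\mu_q(\sigma)\,d\sigma\ge w(T)\int_{T-2}^T(T-\sigma)\,d\sigma-w(T)=w(T)>0.$$

This contradicts $T\le m(q)$. □

**Lemma 3.4.** *For every $q\in\mathcal X$, we have $a(q)\le4\phi(\|r(q)\|)$.*

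*Proof.* Write $a=a(q)$, $m=m(q)$ and $\rho=\|r(q)\|$. We may assume $a>0$. Put $T=\phi(a)/a$, so that $T\ge1$. If $\rho\ge a$, then $\phi(\rho)\ge\phi(a)\ge a$.

Suppose that $\rho<a$. By (3.5) and (c3),

$$am\le Ta+w(T)\le Ta+a\le2Ta.$$

By (2.2) and (3.7),

$$\rho\ge Y_q(\ln 2m)=\frac a{2m}\ge\frac a{4T}.$$

Since $0<\rho<a$, we have $T\le\phi(\rho)/\rho$. Therefore $a\le4T\rho\le4\phi(\rho)$. □

We can now prove the main theorem. Its starting points form the set

$$G=\Big\{u\in\mathcal X:\ \limsup_{t\to+\infty}e^{t/2}u(t)=+\infty\Big\}.$$

It equals $\bigcap_{j\ge1}\bigcup_{t\ge j}\{u:e^{t/2}u(t)>j\}$, so it is a $G_\delta$ set. It is dense because it contains $g+\varepsilon/(1+t^2)$ for every $g\in C_c^\infty(\mathbb R)$ and every $\varepsilon>0$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\mathcal T$ be given by (3.4). Every run of Algorithm 3.1 from $u\in\mathcal X$ with $L_\phi<\infty$ satisfies*

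$$\min\{\|x_n\|,\|q_n\|\}\ \ge\ u(s)-3\big(1+4L_\phi+11\|u\|\big)e^{-s/2} \tag{3.9}$$

*for all $n\ge0$ and all $s\ge2$. In particular, if $u\in G$, then all base and trial points stay at a positive distance from the unique fixed point $0$. This distance is bounded below in terms of $u$ and $L_\phi$ alone.*

*Proof.* Fix $s\ge2$, and put $M=4L_\phi$ and $B=1+M+11\|u\|$. By (3.1), (3.8) and Lemma 3.4,

$$|q_n(t)-x_n(t)|\le2Me^{-t},\qquad |q_n'(t)-x_n'(t)|\le2Me^{-t}. \tag{3.10}$$

Define $y_0=0$ and $y_{n+1}=y_n+\sum_{k\le n}\lambda_{nk}Y_{q_k}$, and let $h_n=u+y_n$. Because every $\lambda_{nk}$ is nonnegative, (3.2) and (3.7) give

$$x_n\ge h_n,\qquad x_n'\le h_n'\qquad\text{on }\mathbb R. \tag{3.11}$$

We follow the value of $h_n$ at a point that moves to the right. Set

$$t_{-1}=s,\qquad t_n=\max\{t_{n-1},\ln m(q_n)\}.$$

By (3.7), $Y_{q_k}(t)\ge0$ whenever $k\le n$ and $t\ge t_n$. Hence

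$$y_n\ge0\ \text{ on }[t_{n-1},\infty),\qquad h_{n+1}(t_n)\ge h_n(t_n). \tag{3.12}$$

We claim that

$$h_n'(t)\ge-4e^{-t}h_n(t)-Be^{-t/2}\qquad\text{for }t_{n-1}<t\le t_n. \tag{3.13}$$

For such $t$, we have $2<e^t\le m(q_n)$. Let $t^*$ be given by Lemma 3.3 with $q=q_n$ and $T=e^t$. Combining that lemma with (3.10) and (3.11), we get

$$y_n'(t^*)\ge-u'(t^*)-(1+2M)e^{-t^*}. \tag{3.14}$$

Put $\eta=1-e^{t^*-t}$ and $\gamma=(1-\eta)^2/(1+\eta)$. Then $0\le\eta\le2e^{-t}<1/3$, and consequently

$$t-t^*\le\frac{\eta}{1-\eta}\le3e^{-t},\qquad 0\le1-\gamma\le3\eta\le6e^{-t},\qquad \gamma e^{-t^*}\le e^{-t}. \tag{3.15}$$

The identity

$$y'(t)=\gamma\,y'(t^*)-\frac{2\eta}{1+\eta}\,y(t)$$

holds for $y(\xi)=e^{-\xi}$ and for $y(\xi)=e^{-2\xi}$. It therefore holds for their linear combination $y_n$. Using (3.14), (3.15) and $y_n(t)\ge0$, we obtain

$$h_n'(t)\ge u'(t)-\gamma u'(t^*)-(1+2M)e^{-t}-4e^{-t}y_n(t).$$

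By (2.2) and (3.15),

$$|u'(t)-\gamma u'(t^*)|\le\big(6e^{-t/2}+9e^{-t}\big)\|u\|,\qquad y_n(t)\le h_n(t)+\|u\|.$$

It follows that

$$h_n'(t)\ge-4e^{-t}h_n(t)-\big(6e^{-t/2}+13e^{-t}\big)\|u\|-(1+2M)e^{-t}.$$

Since $t\ge2$, we have $e^{-t}\le e^{-1}e^{-t/2}$. As $13/e<5$, this proves (3.13).

Now let $J(t)=\exp(-4e^{-t})\in(0,1)$ and

$$V_n(t)=J(t)h_n(t)-2Be^{-t/2}.$$

By (3.13), on $(t_{n-1},t_n]$ we have

$$V_n'=J\,(h_n'+4e^{-t}h_n)+Be^{-t/2}\ge0.$$

Thus $V_n(t_n)\ge V_n(t_{n-1})$. By (3.12), also $V_{n+1}(t_n)\ge V_n(t_n)$. Chaining these inequalities gives $V_n(t_n)\ge V_0(s)$ for every $n$. Since $1-J(s)\le4e^{-s}$,

$$V_0(s)\ge u(s)-4e^{-s}\|u\|-2Be^{-s/2}\ge u(s)-3Be^{-s/2}=:d.$$

If $d\le0$, then (3.9) is trivial. If $d>0$, then $h_n(t_n)>0$, and so

$$h_n(t_n)\ge J(t_n)h_n(t_n)\ge d+2Be^{-t_n/2}\ge d+2Me^{-t_n}.$$

By (3.10) and (3.11), both $x_n(t_n)$ and $q_n(t_n)$ are at least $d$. Now (2.2) gives (3.9).

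Finally, if $u\in G$, there is $s\ge2$ with $e^{s/2}u(s)>3B$, and then $d>0$. □

**Remark 3.2.** For $u=\kappa(\cdot-s)$ we have $\|u\|=u(s)=1$. Given $L$ and $\varepsilon>0$, take $s$ large in (3.9). Then no run from $u$ with $L_\phi\le L$ ever reduces its distance to the solution by more than the fraction $\varepsilon$.

The next theorem shows that (c1) is exactly the condition under which such a counterexample exists.

**Theorem 3.2.** *Let $\phi$ be a gauge for which (c1) fails, and let $\varepsilon>0$. There is a rule for choosing the coefficients in Algorithm 3.1, using only the observed residuals, with the following property. For every nonexpansive mapping of a Hilbert space that has a fixed point, and every starting point, $L_\phi\le\varepsilon$ and $\{q_n\}$ converges strongly to a fixed point.*

*Proof.* Since $\phi(\rho)/\rho$ is nonincreasing and (c1) fails, there is $K$ such that $\phi(\rho)\le K\rho$ for all $\rho\ge0$.

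From the current base point $x$, generate trial points by (2.3). Keep the base point fixed as long as $(i+1)\|r_i\|<\varepsilon/K$. At the first $i$ for which this fails, move the base point to

$$x^+=x+\tfrac{i+1}2\,r_i$$

and restart (2.3) from $x^+$. This is a run of Algorithm 3.1, and each trial point satisfies

$$\sum_{k<i}\frac{k+1}{i+1}\,\phi(\|r_k\|)\le\frac K{i+1}\sum_{k<i}(k+1)\|r_k\|\le\varepsilon.$$

Let $x^*$ be a fixed point. By (2.4), each restart gives

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{(i+1)^2}4\|r_i\|^2\le\|x-x^*\|^2-\frac{\varepsilon^2}{4K^2}.$$

Hence there are only finitely many restarts. After the last one, the trial points converge strongly to a fixed point by Lemma 2.3. □

We turn to specific methods. From now on $f=f_0$, $\phi=\phi_0$ and $r=-\nabla f_0$. For problem (1.1), take

$$\mathcal D=\mathcal H=\mathcal X,\qquad \mathcal L(x,y)=\langle\nabla f_0(x),y-x\rangle,\qquad \mathcal T=I-\nabla f_0. \tag{3.16}$$

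By Lemma 3.1, $\mathcal T$ is firmly nonexpansive and $0$ is the only solution. The bifunction is monotone, affine in $y$, and of Lipschitz type with both constants equal to $1/2$.

**Corollary 3.1.** *Apply (1.3), for $n\ge1$, to (3.16) with arbitrary nonnegative sequences $\{\theta_n\}$, $\{\tau_n\}$ and $\{\delta_n\}$. Assume that:*

(i) *$p_1\in G$;*

(ii) *the inertia is alternated, or $u_0=u_1$;*

(iii) *$\{\delta_n\}$ is bounded, or $\{\delta_n\|\nabla f_0(p_n)\|^\beta\}$ is bounded for some $\beta\in(0,1)$.*

*Then no subsequence of $\{u_n\}$, $\{p_n\}$, $\{v_n\}$ or $\{z_n\}$ converges strongly to the solution.*

*Proof.* Here $v_n=p_n+\delta_nr(p_n)$, so $\mathcal H_n=\mathcal X$. Therefore

$$z_n=p_n+\delta_nr(v_n),\qquad u_{n+1}=z_n+\tau_nr(z_n).$$

For $n=1,2,\dots$, list the following pairs of base and trial points:

$$(p_n,p_n),\quad(p_n,v_n),\quad(z_n,z_n),\quad(u_{n+1},u_{n+1}).$$

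The successive increments of the base point are $0$, $\delta_nr(v_n)$, $\tau_nr(z_n)$ and $\theta_{n+1}(u_{n+1}-u_n)$. The last one is a nonnegative multiple of a sum of earlier increments. For $n=1$ this uses (ii), which gives $\theta_2=0$ or $u_1=p_1$. Hence (3.2) holds by induction.

The look-ahead is $\sup_n\delta_n\phi_0(\|r(p_n)\|)$, which is finite by (iii) and Remark 3.1. Theorem 3.1 applies with $u=p_1$. □

The step sizes of [1] are nonincreasing, so (iii) holds for that algorithm.

**Corollary 3.2.** *For each $u\in G$ there is $c(u)>0$ such that the following hold.*

(i) *If $x_0=u$ and each $x_{n+1}-x_n$ is a nonnegative combination of $-\nabla f_0(x_0),\dots,-\nabla f_0(x_n)$, then $\|x_n\|\ge c(u)$ for all $n$.*

(ii) *Let $\alpha,b:[0,\infty)\to\mathbb R$ be continuous with $b\ge0$. The solution of*

$$\ddot X+\alpha\dot X+b\,\nabla f_0(X)=0,\qquad X(0)=u,\quad \dot X(0)=0,$$

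*has norm at least $c(u)$ at all times.*

*Proof.* Part (i) is Theorem 3.1 with $q_n=x_n$ and $L_\phi=0$.

For (ii), fix a bounded time interval and consider Euler's scheme with mesh $\Delta$:

$$X_{j+1}=X_j+\Delta P_j,\qquad P_{j+1}=\big(1-\Delta\,\alpha(j\Delta)\big)P_j+\Delta\, b(j\Delta)\,r(X_j),$$

where $X_0=u$ and $P_0=0$. For small $\Delta$, all coefficients are nonnegative on this interval, so (i) applies. Since $\nabla f_0$ is Lipschitz, the scheme converges to $X$ in norm as $\Delta\to0$. □

Part (i) contains gradient descent with any nonnegative step sizes, including exact line search. It contains the heavy-ball and Nesterov methods, started at rest, with any nonnegative momentum and any resets of the momentum to zero; for Nesterov's method, list the iterates and the extrapolated points alternately. It also contains nonlinear conjugate gradient methods with nonnegative coefficients. Part (ii) contains the equation of Su, Boyd and Candès [17], started at rest at any positive time.

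Our last application uses the known link between projections onto an epigraph and proximal steps; see [18]. In $\mathcal X\times\mathbb R$, let $A=\operatorname{epi}f_0$ and $C=\mathcal X\times\{0\}$. Then $A\cap C=\{0\}$.

**Corollary 3.3.** *Let $Z_n=(x_n,\zeta_n)$ be a bounded sequence with $x_0\in G$. Suppose that each $Z_{n+1}-Z_n$ is a nonnegative combination of the vectors $P_AZ_k-Z_k$, $k\le n$, plus a real multiple of $(0,1)$. Then $Z_n$, $P_AZ_n$ and $P_CZ_n$ stay at a positive distance from $A\cap C$.*

*Proof.* Write $P_AZ_n=(q_n,\zeta_n+c_n)$. The optimality condition for the projection gives $c_n\ge0$ and

$$q_n=x_n+c_nr(q_n).$$

Since $0\in A$, we have $c_n\le\|P_AZ_n-Z_n\|\le\|Z_n\|$. The first component of $P_AZ_k-Z_k$ is $c_kr(q_k)$. Thus $(x_n,q_n)$ is a run of Algorithm 3.1 with $L_{\phi_0}\le\sup_n\|Z_n\|$, and Theorem 3.1 applies. □

Projection and reflection with respect to $C$ change only the last coordinate. Corollary 3.3 therefore covers alternating projections, averaged projections and the Douglas–Rachford algorithm, together with their versions with nonnegative inertia and relaxation, whenever the points generated remain bounded.

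## 4. Conclusion

On one smooth convex problem, and from a generic starting point, no choice of nonnegative inertial and relaxation parameters gives strong convergence to the solution as long as the look-ahead is bounded. In particular, the weak convergence asserted in [1] cannot be improved to strong convergence by tuning those parameters. Among gauges, the obstruction exists exactly when $\phi(\rho)/\rho\to\infty$ as $\rho\downarrow0$, and in the remaining case anchoring removes it. We make no claim of failure for methods with infinite look-ahead, or for every starting point outside $G$.
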